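# Decentralized Policy Gradient with Dimension-Free and Nearly Optimal Communication for Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much networked agents must communicate to solve a constrained reinforcement learning problem whose rewards and safety costs are private. For this problem, *Safe Dec-PG* (Lu et al. 2021) reaches an $\epsilon$-first-order stationary point after $\tilde{\mathcal O}(\epsilon^{-4})$ iterations and $\tilde{\mathcal O}(\epsilon^{-6})$ trajectories. Each agent sends $\tilde{\mathcal O}(d\epsilon^{-4})$ real numbers, where $d$ is the number of policy parameters. We propose *Safe Coded-PG*, which under the same assumptions needs $\mathcal O(\epsilon^{-2})$ iterations, $\tilde{\mathcal O}(\epsilon^{-4})$ trajectories, and only $\tilde{\mathcal O}(\epsilon^{-3})$ *bits*, however large $d$ is. The agents learn public predictors of their private signals and transmit only the part of the policy gradient that these predictors miss. We then prove that every protocol needs $\tilde\Omega(\epsilon^{-3})$ bits, even with unlimited samples and computation. For a fixed number of agents and constraints, this determines the dimension-free communication complexity of the problem up to logarithmic factors.

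## Introduction

Reinforcement learning (RL) is often used in systems where several agents share an environment and each must respect its own safety requirements. If rewards and costs are observed privately, the agents have to exchange information to improve their joint policy. They usually exchange parameters or gradients, so the network traffic grows with the size of the policy. This paper asks whether that growth is necessary.

### Background of Safe Multi-Agent RL

Zhang et al. (2018) developed actor-critic methods for multi-agent RL (MARL) with private rewards and no central controller. Lu et al. (2021) added private constraints that depend on the joint policy, and proposed the policy gradient (PG) method *Safe Dec-PG*. Their main theorem bounds the expected squared optimality gap after $N$ iterations by $\mathcal O(\log N/\sqrt N)$ plus a variance term. Batches of order $\sqrt N$ absorb that term. Later primal-dual methods exploit local interactions among agents, at the price of a truncation error (Ying et al. 2023; Dai et al. 2025).

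### Related Work

The Lagrangian of safe MARL defines a nonconvex-concave min-max problem. For the general class, the centralized method SPDE (Zhang et al. 2026) finds a game-stationary point with $\mathcal O(\epsilon^{-5/2})$ iterations and $\mathcal O(\epsilon^{-5})$ samples, or $\mathcal O(\epsilon^{-9/2})$ samples under mean-square smoothness. The exponent $5/2$ is optimal for deterministic first-order methods (Pan, Zheng, and Li 2026). When the dual variable enters linearly and full Jacobians are available, linearization methods need only $\mathcal O(\epsilon^{-2})$ iterations (Cartis, Gould, and Toint 2011; Zhang and Xiao 2022). Our parameter update is of this kind. It tracks constraint values by a linearly corrected moving average, as in Ruszczyński (2021) and Chen, Sun, and Yin (2021).

There are two direct ways to run such methods over a network. Exchanging derivatives costs order $d$ numbers per exchange, even if some exchanges are skipped (Chen et al. 2018). Exchanging reward information, as Chen et al. (2022) do without constraints, costs a message per sample. Under bounded variance alone, black-box policy optimization needs $\Omega(\epsilon^{-4})$ samples (Paczolay et al. 2026). Random projections can replace $d$ by the trace of a Hessian bound (Yue et al. 2023), but the assumptions of Lu et al. (2021) do not control that trace.

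Our encoder builds on four earlier ideas: compressing differences from a learned estimate (Mishchenko et al. 2019), boosting (Friedman 2001) and its use in distributed learning (Balcan et al. 2012), score functions as regression features (Sutton et al. 2000), and four-wise independent sketches (Alon, Matias, and Szegedy 1999). Our lower bound is a packing argument in the manner of Tsitsiklis and Luo (1987). It activates blocks of variables in sequence, as do Carmon et al. (2020), and it uses the Johnson list-size bound and randomized equality tests (Kushilevitz and Nisan 1997).

| Algorithm | Iterations | Trajectories | Communication per agent |
|---|---|---|---|
| Safe Dec-PG (Lu et al. 2021) | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-6})$ | $\tilde{\mathcal O}(d\epsilon^{-4})$ reals |
| SPDE† (Zhang et al. 2026) | $\mathcal O(\epsilon^{-5/2})$ | $\mathcal O(\epsilon^{-5})$ | $\mathcal O(d\epsilon^{-5/2})$ reals |
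| Mini-batch prox-linear† (Zhang and Xiao 2022) | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-6})$ | $\mathcal O(d\epsilon^{-2})$ reals |
| **Safe Coded-PG** (this work) | $\mathcal O(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\tilde{\mathcal O}(\min\{d\epsilon^{-2},\epsilon^{-3}\})$ bits |
| **Any protocol**, large $d$ (this work) | | | $\tilde\Omega(\epsilon^{-3})$ bits |

Table 1: Cost of $\epsilon$-stationarity for fixed numbers of agents and constraints. Methods marked † are centralized and use their own stationarity measures. Their last entry is the cost of exchanging local derivatives at every iteration.

### Main Contributions

We strengthen the main theorem of Lu et al. (2021), keeping its assumptions and its optimality gap. Table 1 gives a comparison.

- (Convergence) The expected squared gap is $\mathcal O(1/N)$ after $N$ iterations.
- (Communication) Each agent sends $\tilde{\mathcal O}(\epsilon^{-3})$ bits in total, for every $d$. This is far less than one bit per trajectory. No Lipschitz, sparsity, or rank condition is placed on the score function.
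- (Optimality) A matching lower bound holds for arbitrary interactive randomized protocols. It is proved for actual Markov decision processes and does not restrict the algorithm to an oracle model.

The last two items are the principal contribution. To our knowledge they are new even without safety constraints. All proofs are in the supplemental material.

## Safe MARL with Decentralized Agents

### Multi-Agent Constrained Markov Decision Process (M-CMDP)

**Definition 1** (Networked M-CMDP; Lu et al. 2021)**.** *There are $n$ agents on a communication graph, an initial state $s^0$, a transition kernel, and a discount factor $\gamma\in(0,1)$. At time $t$, every agent sees the state $s^t$ and the joint action $a^t$. Only agent $i$ sees its reward $R_i(s^t,a^t)\in\mathbb R$ and its costs $C_i(s^t,a^t)\in\mathbb R^m$, and only it knows its thresholds $c_i\in\mathbb R^m$.*

The joint policy is $\pi_\theta(a|s)=\prod_i\pi_i(a_i|s;\theta)$, where the $i$th factor depends only on the $i$th block of $\theta\in\mathbb R^d$. The policy class is known to all agents, and each keeps a copy $\theta_i$ of the whole parameter. Define

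$$J_i(\theta)=-\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tR_i(s^t,a^t),\qquad g_i(\theta)=c_i-\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tC_i(s^t,a^t).$$

The team's problem is

$$\min_\theta\ J(\theta)\triangleq\frac1n\sum_iJ_i(\theta)\quad\text{s.t.}\quad g_i(\theta)\le0,\ \forall i.\tag{1}$$

### Primal-Dual Formulation

Let $f_i(\theta,\lambda_i)=J_i(\theta)+\lambda_i^\top g_i(\theta)$ and $\Lambda=\{\lambda_i\ge0:\|\lambda_i\|\le\sigma_\lambda\}$. The min-max form of (1) is

$$\min_\theta\max_{\lambda\in\Lambda^n}\ \frac1n\sum_if_i(\theta,\lambda_i)=J(\theta)+\langle\lambda,g(\theta)\rangle.\tag{2}$$

Here $g=(g_1,\dots,g_n)$, and $(\mathbb R^m)^n$ carries the averaged inner product $\langle\lambda,u\rangle=n^{-1}\sum_i\lambda_i^\top u_i$ and its norm. Thus $\|\lambda\|\le\sigma_\lambda$ on $\Lambda^n$. We write $g'(\theta)$ for the Jacobian and $A^*$ for the adjoint of a linear map $A$.

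### Main Challenges of Dimension-Free Communication

- At accuracy $\epsilon$, a PG can have order $\epsilon^{-2}$ relevant coordinates. Describing it afresh in each of $\epsilon^{-2}$ iterations would cost order $\epsilon^{-4}$ bits.
- The scores need not be Lipschitz in $\theta$. The relevant coordinates can therefore change completely in one step, and the usual recursive gradient estimators do not apply.
- Returns are bounded, so near-stationary points occur throughout $\mathbb R^d$. A lower bound must make all of them expensive to describe, including saddles and maxima.

## Safe M-CMDP Algorithm

### Safe Policy Gradient

Let $G$ bound the rewards and costs. Agent $i$ has $m+1$ private *signals* with values in $[-1,1]$, namely $R_i/G$ and the components of $C_i/G$. For a signal $\rho$, put

$$V^\rho(\theta)=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^t\rho(s^t,a^t).$$

Each $J_i$, and each component of $g_i-c_i$, equals $-GV^\rho/(1-\gamma)$ for the corresponding signal.

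Fix a horizon $T$. For a prefix $\tau^t=(s^0,a^0,\dots,s^t,a^t)$ with $t\le T$, write $\rho(\tau^t)=\rho(s^t,a^t)$ and $S_\theta(\tau^t)=\sum_{l\le t}\nabla\log\pi_\theta(a^l|s^l)$. Define a measure of mass at most one on prefixes by

$$\nu_\theta(\psi)=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t=0}^T\gamma^t\psi(\tau^t).\tag{3}$$

For every fixed bounded $\psi$, the likelihood-ratio identity gives

$$\nabla_\theta\,\nu_\theta(\psi)=\nu_\theta(\psi S_\theta).\tag{4}$$

At iteration $r$, all agents hold the same parameter, denoted $\theta_r$, and roll out $K$ independent trajectories of $\pi_{\theta_r}$. Let $\hat\nu$ be (3) with the expectation replaced by the average over this batch, and write $S=S_{\theta_r}$. The usual PG estimate is $\hat\nu(\rho S)$. Every agent can evaluate $S$, so only $\rho$ is private.

### Coding the Policy Gradient

All agents compute $\hat\Sigma=\hat\nu(SS^\top)$, whose rank is $q\le\min\{d,K(T+1)\}$. Let $\phi_1,\dots,\phi_q$ be orthonormal eigenvectors for its positive eigenvalues, in nonincreasing order. Given a budget $B$, let $\Pi$ project onto the first $\min\{B,q\}$ of them. Here and below, all agents resolve ties by the same deterministic rule.

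For each signal $\rho$, all agents also store a *predictor* $p_r$, a function from prefixes to $[-1,1]$, with $p_0\equiv0$. The owner of $\rho$ computes

$$z=\hat\nu\big((\rho-p_r)S\big),\qquad z^\perp=(I-\Pi)z.\tag{5}$$

Both vectors lie in the span of the $\phi_j$. The owner then broadcasts three items.

1. A number $\hat V_r$ within $\beta$ of $\hat\nu(\rho)$, where $\beta$ is the stepsize.
2. The coordinates of $\Pi z$ in the basis $(\phi_j)$, each within $\beta/\sqrt B$. Call the rounded vector $\tilde z$.
3. If $q>B$, a list of $B$ independent sketches of $z^\perp$. For the $l$th sketch, the owner draws four-wise independent uniform signs $\varsigma_{l1},\dots,\varsigma_{lq}$ and sets $h_l=\sum_j\varsigma_{lj}\phi_j$. It sends the seed of the signs and a number $\alpha_l$ within $\beta/(B\sqrt q)$ of $h_l^\top z^\perp$.

A seed has $\mathcal O(\log q)$ bits: take one bit of each value of a random polynomial of degree at most three over a binary field with at least $q$ elements. No shared randomness is needed.

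Every agent now forms the gradient estimate and the next predictor:

$$\widehat\nabla_r=\hat\nu(p_rS)+\tilde z,\tag{6}$$

$$p_{r+1}(\tau)=\operatorname{clip}_{[-1,1]}\Big(p_r(\tau)+\frac1{5\Gamma^2}\sum_{l=1}^B\alpha_l\,h_l^\top S_{\theta_r}(\tau)\Big).\tag{7}$$

Here $\Gamma$ is a bound on $\|S\|$, and the sum is omitted if $q\le B$.

The estimate (6) discards $z^\perp$. Whenever $z^\perp$ is large, however, (7) substantially reduces the squared prediction error. This error is bounded and changes slowly with the policy, so $z^\perp$ must be small on average.

### Safe Coded-PG: Safe Coded Policy Gradient

Rescaling the decoded quantities gives every agent the same estimates $v_r$ of $\nabla J(\theta_r)$, $w_r$ of $g(\theta_r)$, and $A_r$ of $g'(\theta_r)$. To form $w_r$, the agents use the thresholds $c_i$, broadcast once with each entry rounded to within $\beta$. With $\bar u_0=w_0$, each agent sets

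$$u_r=(1-\beta)\bar u_r+\beta w_r.\tag{8}$$

It then computes a saddle point $(x_r,\lambda_{r+1})$ of the bilinear problem

$$\min_{\|x\|\le\beta}\ \max_{\lambda\in\Lambda^n}\ v_r^\top x+\langle\lambda,u_r+A_rx\rangle,\tag{9}$$

which exists because both sets are compact and convex. Finally it sets

$$\theta_{r+1}=\theta_r+x_r,\qquad\bar u_{r+1}=u_r+A_rx_r,\qquad\vartheta_r=v_r+A_r^*\lambda_{r+1}.\tag{10}$$

These steps need no further messages, and they keep all local copies equal.

**Algorithm 1** Safe Coded-PG

> **Input:** a common $\theta_0$, and $p_0\equiv0$ for every signal.
>
> **for** $r=0,\dots,N-1$ **do**
> 1. Roll out $K$ trajectories of $\pi_{\theta_r}$ up to time $T$.
> 2. Each agent encodes and broadcasts its $m+1$ signals.
> 3. Each agent applies (6) and (7) to all signals.
> 4. Each agent applies (8)–(10).
>
> **Output:** let $\mathcal I$ contain the $\lceil N/2\rceil$ indices with the smallest $\|\vartheta_r\|$. One agent draws $r'$ uniformly from $\mathcal I$ and announces it. Return $(\theta_{r'+1},\lambda_{r'+1})$.

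## Performance Analysis of *Safe Coded-PG*

### Assumptions

We work under the four assumptions of Lu et al. (2021), reading their bound on rewards and costs as a bound on magnitudes.

**Assumption 1.** *For all $i$ and $\lambda_i\in\Lambda$, the map $\nabla_\theta f_i(\cdot,\lambda_i)$ is $L$-Lipschitz, and $g_i$ is $L'$-Lipschitz.*

**Assumption 2.** *The communication graph is connected.*

Connectivity follows from their spectral condition. We denote the diameter by $D$.

**Assumption 3.** *Rewards and cost components have magnitude at most $G$, and $\|\nabla\log\pi_i(a_i|s;\theta)\|\le G'$. Without loss of generality, $G'\ge1$.*

**Assumption 4.** *Slater's condition holds, and $0<\sigma_\lambda<\infty$.*

Our upper bound uses neither $L'$ nor Slater's condition.

### Convergence Rate

With $\bar\theta$ the mean of the local copies, the optimality gap of Lu et al. (2021) is

$$\mathcal G=\Big\|\frac1n\sum_i\nabla_\theta f_i(\theta_i,\lambda_i)\Big\|+\frac1n\sum_i\big\|\lambda_i-\mathcal P_\Lambda[\lambda_i+g_i(\theta_i)]\big\|+\frac1n\sum_i\|\theta_i-\bar\theta\|.\tag{11}$$

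**Definition 2.** *A point $\{\theta_i,\lambda_i\}_{i=1}^n$ with $\mathcal G\le\epsilon$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP).*

**Theorem 1.** *Let Assumptions 1–4 hold, let $N\ge4$, and set $\beta=N^{-1/2}$. Let $T$ be the least nonnegative integer with $\sqrt n\,G'(T+2)\gamma^{T+1}\le(1-\gamma)\beta$, and set*

$$\Gamma=(T+1)\sqrt n\,G',\qquad B=\lceil\Gamma^3/\beta\rceil,\qquad K=\lceil16B^2\log B\rceil.\tag{12}$$

*Then each agent broadcasts $\mathcal O\big((m+1)\min\{d,B\}\log B\big)$ bits per iteration, and the output of Algorithm 1 satisfies*

$$\mathbb E[\mathcal G^2]\le\frac CN.\tag{13}$$

*The constant $C$ depends only on $L,\sigma_\lambda,m,G,\gamma$ and $\max_i\|c_i\|$.*

Since $T=\mathcal O(\log(nG'N))$, taking $N=\max\{4,\lceil C/\epsilon^2\rceil\}$ gives the following.

**Corollary 1.** *Under Assumptions 1–4, for $\epsilon\in(0,1)$, Safe Coded-PG attains $\mathbb E[\mathcal G^2]\le\epsilon^2$ in $\mathcal O(\epsilon^{-2})$ iterations, with each agent broadcasting*

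$$\tilde{\mathcal O}\Big(\min\Big\{\frac d{\epsilon^2},\ \Big(\frac{\sqrt n\,G'}{\epsilon}\Big)^3\Big\}\Big)$$

*bits in total. For fixed $n$ and $G'$, it uses $\tilde{\mathcal O}(\epsilon^{-4})$ trajectories of length $\mathcal O(\log(1/\epsilon))$. No hidden factor depends on $d$ or on the sizes of the state and action spaces.*

*Remark 1.* A broadcast is relayed between neighbors and takes at most $D$ rounds. The method therefore uses $\mathcal O(D\epsilon^{-2})$ rounds and no coordinator. In each direction, a link carries at most $n$ times the number of bits in Corollary 1. Actions are always drawn from $\pi_{\theta_r}$ and are never used to encode messages.

### Communication Lower Bound

We use the standard model of communication complexity, in which information is carried by the transmitted bits and not by their timing. A protocol may be interactive, may use shared randomness, and may use unlimited trajectories and computation.

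**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $G'\ge1$ and $0<\epsilon\le c/G'$, there is a finite family of two-agent M-CMDPs that differ only in $R_1$ and satisfy Assumptions 1–4 with this $G'$, with $\gamma=1/2$, and with $m=L=L'=G=\sigma_\lambda=1$. Any protocol that returns an $\epsilon$-FOSP with probability at least $1/2$ on every member must, in the worst case, transmit at least*

$$\frac{c\,(G'/\epsilon)^3}{\log^7(G'/\epsilon)}\quad\text{bits}.$$

*Remark 2.* By Markov's inequality, $\mathbb E[\mathcal G^2]\le\epsilon^2$ yields a $2\epsilon$-FOSP with probability at least $3/4$. The dimension-free bound in Corollary 1 is therefore optimal in both $\epsilon$ and $G'$, up to logarithms. The hard family has $d=\tilde\Theta((G'/\epsilon)^3)$ and a very large finite action set. We do not claim optimality for small $d$, in $n$, or in the numbers of iterations and trajectories.

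*Remark 3.* The method needs more local work than *Safe Dec-PG*. Each agent stores past parameters and sketches in order to evaluate the predictors, and it computes an eigendecomposition and solves (9) at every iteration. We treat these computations as exact. Agents also learn approximations of one another's values and gradients, although raw reward samples are never sent.

## Concluding Remarks

Under the assumptions of Lu et al. (2021), the communication needed for safe decentralized policy optimization does not grow with the size of the policy. For a fixed team, $\tilde\Theta(\epsilon^{-3})$ bits are necessary and sufficient to reach an $\epsilon$-FOSP. The method that attains this bound also improves the iteration and trajectory counts of *Safe Dec-PG*. The results are theoretical, and no experiments are reported. The best dependence on the number of agents remains open.

## Supplemental Material

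### A. Accuracy of the Coded Policy Gradient

**Lemma 1.** *With the parameters of Theorem 1, every signal $\rho$ satisfies*

$$\mathbb E|\hat V_r-V^\rho(\theta_r)|^2\le9\beta^2\ \ \forall r,\qquad\frac1N\sum_{r=0}^{N-1}\mathbb E\|\widehat\nabla_r-\nabla V^\rho(\theta_r)\|^2\le169\beta^2.$$

*Proof.* **Step 1: truncation and sampling.** The local scores occupy disjoint blocks, so the joint score has norm at most $\sqrt nG'$. Hence $\|S\|\le\Gamma$ and $\|z\|\le2\Gamma$. We have $\sum_{t>T}(t+1)\gamma^t\le(T+2)\gamma^{T+1}/(1-\gamma)^2$, so the choice of $T$ gives

$$|V^\rho(\theta)-\nu_\theta(\rho)|\le\beta,\qquad\|\nabla V^\rho(\theta)-\nu_\theta(\rho S_\theta)\|\le\beta.\tag{14}$$

Condition on the history before batch $r$, which fixes $\theta_r$ and $p_r$, and write $\nu=\nu_{\theta_r}$. For a fixed vector-valued $\psi$, the quantity $\hat\nu(\psi)$ averages $K$ independent vectors with mean $\nu(\psi)$ and norm at most $\sup\|\psi\|$. Therefore

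$$\mathbb E\|\hat\nu(\psi)-\nu(\psi)\|^2\le\sup\|\psi\|^2/K.\tag{15}$$

Since $B\ge2$, we have $K\ge4B^2\ge4\Gamma^6/\beta^2$. The rounding, sampling, and truncation errors of $\hat V_r$ thus each have root mean square at most $\beta$. This proves the first claim.

**Step 2: the scores are small along $z^\perp$.** Let $\Sigma=\nu(SS^\top)$ and $X=\|\hat\Sigma-\Sigma\|_F$. By (15), $\mathbb EX\le\Gamma^2/(2B)$. Replacing one trajectory changes $X$ by at most $2\Gamma^2/K$. The bounded differences inequality (McDiarmid 1989) then gives $\Pr(X\ge\mathbb EX+s)\le\exp(-Ks^2/(2\Gamma^4))$. So the event $\mathcal E_r=\{X\le\Gamma^2/B\}$ satisfies

$$\Pr(\mathcal E_r^c)\le e^{-K/(8B^2)}\le B^{-2}.$$

Because $\operatorname{tr}\hat\Sigma\le\Gamma^2$, every eigenvalue of $\hat\Sigma$ after the $B$th is at most $\Gamma^2/B$. On $\mathcal E_r$, it follows that

$$\nu\big((S^\top z^\perp)^2\big)=(z^\perp)^\top\Sigma z^\perp\le\frac{2\Gamma^2}B\|z^\perp\|^2.\tag{16}$$

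**Step 3: one update of the predictor.** Define

$$W_r=\nu_{\theta_r}\big((\rho-p_r)^2\big)\in[0,4],\qquad\bar z=\nu\big((\rho-p_r)S\big),\qquad\mu=\frac B{5\Gamma^2}.$$

Fix a batch in $\mathcal E_r$ with $q>B$, and let $\mathbb E_h$ average over the signs. Let $b=(\mu/B)\sum_l(h_l^\top z^\perp)h_l$ be the coefficient vector of (7) before rounding.

Four-wise independence gives $\mathbb E_hb=\mu z^\perp$, and also $\mathbb E_h(h_l^\top y)^4\le3\|y\|^4$ for every $y$. By Cauchy–Schwarz,

$$\mathbb E_h\big[(h_l^\top z^\perp)^2(h_l^\top S)^2\big]\le3\Gamma^2\|z^\perp\|^2.$$

The $B$ sketches are independent, so at every prefix

$$\mathbb E_h(S^\top b)^2\le\mu^2(S^\top z^\perp)^2+\frac{3\mu^2\Gamma^2}B\|z^\perp\|^2.$$

Integrating and using (16) gives $\mathbb E_h\nu((S^\top b)^2)\le5\mu^2\Gamma^2\|z^\perp\|^2/B=\mu\|z^\perp\|^2$. Moreover, $\bar z^\top z^\perp\ge\|z^\perp\|^2-\|z-\bar z\|\|z^\perp\|$. Hence

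$$\begin{aligned}\mathbb E_h\,\nu\big((\rho-p_r-S^\top b)^2\big)&\le W_r-2\mu\,\bar z^\top z^\perp+\mu\|z^\perp\|^2\\&\le W_r-\frac\mu2\|z^\perp\|^2+2\mu\|z-\bar z\|^2.\end{aligned}$$

Three operations turn the quantity on the left into $W_{r+1}$.

- *Clipping* cannot increase the error, because $|\rho|\le1$.
- *Rounding* the $\alpha_l$ changes the predictor by at most $\beta/5$ at every prefix, because $\|h_l\|=\sqrt q$. After clipping, this changes the squared error by at most $\beta$.
- *Replacing* $\nu_{\theta_r}$ by $\nu_{\theta_{r+1}}$ changes the integral of any function bounded by $4$ by at most $4\Gamma\beta$. This follows from (4) and $\|x_r\|\le\beta$.

On $\mathcal E_r$ we conclude that

$$\mathbb E_hW_{r+1}\le W_r-\frac\mu2\|z^\perp\|^2+2\mu\|z-\bar z\|^2+5\Gamma\beta.\tag{17}$$

If $q\le B$, then $z^\perp=0$ and $p_{r+1}=p_r$, so (17) holds in that case too.

**Step 4: summation.** Write $z_r^\perp$ for $z^\perp$ at iteration $r$. Outside $\mathcal E_r$, we use $W_{r+1}\le W_r+4$. By (15), $\mathbb E\|z-\bar z\|^2\le4\Gamma^2/K\le\beta^2$. Also $W_0\le1$ and $2/\mu\le10\beta/\Gamma$. Taking expectations in (17) and summing yields

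$$\frac1N\sum_r\mathbb E\big[\mathbf 1_{\mathcal E_r}\|z_r^\perp\|^2\big]\le\frac2\mu\Big(\frac1N+\frac4{B^2}+5\Gamma\beta\Big)+4\beta^2\le\frac{10\beta}\Gamma\cdot8\Gamma\beta+4\beta^2.$$

The complementary events contribute at most $4\Gamma^2/B^2\le4\beta^2$. Thus $N^{-1}\sum_r\mathbb E\|z_r^\perp\|^2\le100\beta^2$. Finally,

$$\widehat\nabla_r-\nabla V^\rho(\theta_r)=-z_r^\perp+(\tilde z-\Pi z)+\big(\hat\nu(\rho S)-\nu(\rho S)\big)+\big(\nu(\rho S)-\nabla V^\rho(\theta_r)\big).$$

Each of the last three terms has root mean square at most $\beta$, by the rounding rule, (15), and (14). Minkowski's inequality gives the bound $(13\beta)^2$. ∎

### B. Proof of Theorem 1

In this section, $\lesssim$ hides constants that depend only on the quantities listed in Theorem 1. Define

$$\xi_r^2=\|v_r-\nabla J(\theta_r)\|^2+\|w_r-g(\theta_r)\|^2+\|A_r-g'(\theta_r)\|_{\rm op}^2,$$

$$e_r=\|\bar u_r-g(\theta_r)\|,\qquad Z^2=\beta^2+e_0^2+\frac1N\sum_{r=0}^{N-1}\xi_r^2.$$

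**Lemma 2.** *On every run, $|\mathcal I|^{-1}\sum_{r\in\mathcal I}\mathcal G^2(\theta_{r+1},\lambda_{r+1})\lesssim Z^2$.*

*Proof.* **Step 1: tracking the constraints.** Apply Assumption 1 with $\lambda_i=0$, and with $\lambda_i$ equal to $\sigma_\lambda$ times a coordinate vector. This shows that $\nabla J$ is $L$-Lipschitz and that each component of $g_i$ has a $(2L/\sigma_\lambda)$-Lipschitz gradient. With $L_g=\sqrt mL/\sigma_\lambda$, we obtain

$$\|g(\theta+x)-g(\theta)-g'(\theta)x\|\le L_g\|x\|^2.$$

By (8) and (10),

$$e_{r+1}\le(1-\beta)e_r+\beta(2\xi_r+L_g\beta).$$

Convexity of the square gives $e_{r+1}^2\le(1-\beta)e_r^2+\beta(2\xi_r+L_g\beta)^2$. Summing, and using $\beta N\ge1$,

$$\frac1N\sum_{r=0}^Ne_r^2\le\frac{e_0^2}{\beta N}+\frac1N\sum_{r=0}^{N-1}(2\xi_r+L_g\beta)^2\lesssim Z^2.\tag{18}$$

**Step 2: descent.** Let $\Psi(u)=\max_{\lambda\in\Lambda^n}\langle\lambda,u\rangle$. This function is nonnegative and $\sigma_\lambda$-Lipschitz. The saddle-point conditions for (9) are

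$$\vartheta_r^\top x_r=-\beta\|\vartheta_r\|,\qquad\Psi(\bar u_{r+1})=\langle\lambda_{r+1},\bar u_{r+1}\rangle.\tag{19}$$

Since $\Psi(u_r)\ge\langle\lambda_{r+1},u_r\rangle$, they imply

$$v_r^\top x_r+\Psi(\bar u_{r+1})-\Psi(u_r)\le-\beta\|\vartheta_r\|.$$

Also $\|u_r-\bar u_r\|\le\beta(e_r+\xi_r)$. The potential $\Phi_r=J(\theta_r)+\Psi(\bar u_r)$ therefore satisfies

$$\Phi_{r+1}-\Phi_r\le-\beta\|\vartheta_r\|+\beta\xi_r+\frac{L\beta^2}2+\sigma_\lambda\beta(e_r+\xi_r).$$

We have $\Phi_0-\Phi_N\le2G/(1-\gamma)+\sigma_\lambda(\|g(\theta_0)\|+e_0)\lesssim1+e_0$. Sum over $r$, divide by $\beta N=1/\beta$, and apply (18) with Cauchy–Schwarz. This gives $N^{-1}\sum_r\|\vartheta_r\|\lesssim Z$.

For $r\in\mathcal I$, at least $N/2$ indices $l$ have $\|\vartheta_l\|\ge\|\vartheta_r\|$. Hence $\|\vartheta_r\|\lesssim Z$ for all $r\in\mathcal I$.

**Step 3: the gap.** At $(\theta_{r+1},\lambda_{r+1})$, the first term of (11) is at most $\|\vartheta_r\|+(1+\sigma_\lambda)\xi_r+L\beta$.

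The second condition in (19) says that $\lambda_{r+1}=\mathcal P_{\Lambda^n}[\lambda_{r+1}+\bar u_{r+1}]$. This projection acts blockwise and is nonexpansive. By Cauchy–Schwarz, the second term of (11) is at most $e_{r+1}$.

The third term is zero. Squaring, averaging over $\mathcal I$, and using $|\mathcal I|\ge N/2$ with (18) proves the lemma. ∎

*Proof of Theorem 1.* Bound the operator norm in $\xi_r$ by the Frobenius norm, and apply Jensen's inequality to $v_r$. Allowing for the rounded thresholds,

$$\xi_r^2\lesssim\beta^2+\frac1n\sum_\rho\Big(|\hat V_r-V^\rho(\theta_r)|^2+\|\widehat\nabla_r-\nabla V^\rho(\theta_r)\|^2\Big),$$

where the sum runs over all $n(m+1)$ signals. The same bound holds for $e_0^2$ with only the value errors at $r=0$. Lemma 1 gives $\mathbb EZ^2\lesssim\beta^2=1/N$, and Lemma 2 then gives (13).

For each signal, a message contains $\mathcal O(\min\{d,B\})$ numbers and seeds, because sketches are sent only when $B<q\le d$. Every number has magnitude at most $2\Gamma\sqrt{K(T+1)}$ and is needed to a precision no finer than $\beta/(B\sqrt{K(T+1)})$. The quantities $\Gamma$, $T+1$, and $1/\beta$ are at most $B$, and $K=\mathcal O(B^3)$. So each number and each seed takes $\mathcal O(\log B)$ bits. ∎

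### C. Proof of Theorem 2

We build one policy class and many reward functions whose sets of near-stationary points are pairwise disjoint. Auxiliary notation in this section is local, and $C$ denotes absolute constants.

Let $M$ be a sufficiently large integer, and put

$$\kappa=2\log M,\qquad\delta=c_0/\kappa,\qquad\alpha=\delta^2/20,\qquad k=\lfloor(\kappa M/\alpha)^2\rfloor.$$

We will choose a small absolute constant $\eta\le1/2$, and then a small absolute constant $c_0$. In particular, $\delta\le1/5$.

**A code.** For $u\in\mathbb R^k$ and $h\in\{1,2\}$, define the unit vector

$$U_h(u)=k^{-1/2}(\cos hu_i,\ \sin hu_i)_{i\le k}\in\mathbb R^{2k}.$$

Draw $\lfloor e^{k\delta^4/16}/2\rfloor$ independent uniform words from $\{0,\frac\pi2,\pi,\frac{3\pi}2\}^k$. For two such words $c,c'$, the product $U_h(c)^\top U_h(c')$ averages $k$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its magnitude exceeds $\delta^2/2$ with probability at most $2e^{-k\delta^4/8}$. A union bound therefore gives a code $\mathcal C$ of this size with

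$$|U_h(c)^\top U_h(c')|\le\delta^2/2\qquad(c\ne c',\ h=1,2).\tag{20}$$

For $c\in\mathcal C$ and $x\in\mathbb R^k$, put

$$\varphi_c(x)=U_1(\sqrt kx)^\top U_1(c)=\frac1k\sum_i\cos(\sqrt kx_i-c_i),\qquad\psi_c(x)=U_2(\sqrt kx)^\top U_2(c).$$

Their gradients and Hessians have norm at most $4$, and

$$\|\nabla\varphi_c(x)\|^2=\frac{1-\psi_c(x)}2.\tag{21}$$

Call $c$ *visible* at $x$ if $|\varphi_c(x)|\ge\delta$ or $|\psi_c(x)|\ge\delta$.

**Lemma 3.** *At any $x$, at most $4/\delta^2$ words are visible, and at most one word has $\psi_c(x)>3/4$.*

*Proof.* Fix $h$, and suppose that $\ell$ words satisfy $|U_h(\sqrt kx)^\top U_h(c)|\ge\delta$. With suitable signs, (20) gives

$$(\ell\delta)^2\le\Big\|\sum\pm U_h(c)\Big\|^2\le\ell+\ell^2\delta^2/2,$$

so $\ell\le2/\delta^2$. If two words had $\psi_c(x),\psi_{c'}(x)>3/4$, then $3/2<\|U_2(c)+U_2(c')\|\le\sqrt{2+\delta^2}$, which is false. ∎

**The objective.** Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$. Let $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\zeta=1$ on $[-1,1]$ and $\zeta=0$ outside $(-2,2)$. Define

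$$H_c=\varphi_c\,\zeta(\varphi_c/\delta)\,\zeta(\psi_c/\delta),\qquad a_c=\chi(3-4\psi_c).$$

Direct differentiation gives

$$|H_c|\le2\delta,\quad\|\nabla H_c\|\le C,\quad\|\nabla^2H_c\|\le C/\delta,\quad\|\nabla a_c\|+\|\nabla^2a_c\|\le C.\tag{22}$$

On the open set where $c$ is not visible, $H_c=\varphi_c$ and $a_c=1$.

Next we define weights that select one of $M$ blocks. For $y\in\mathbb R^M$, let

$$b(y_j)=\chi\big(2\sin^2y_j-\tfrac12\big),\qquad o_j(y)=\chi\Big(b(y_j)-\sum_{l<j}b(y_l)\Big),\qquad w_j(y)=\frac{e^{\kappa o_j(y)}}{\sum_le^{\kappa o_l(y)}}.$$

The function $b$ is nonnegative and has a bounded second derivative, so $(b')^2\le2\|b''\|_\infty b$. If $\sum_{l<j}b(y_l)>1$, then $o_j$ vanishes near $y$. Otherwise $\sum_{l\le j}b'(y_l)^2\le C$. The argument of $\chi$ in $o_j$ also has a bounded diagonal Hessian. Hence $\|\nabla o_j\|+\|\nabla^2o_j\|\le C$ uniformly in $M$, and

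$$\|\nabla w_j\|\le C\kappa w_j,\qquad\|\nabla^2w_j\|\le C\kappa^2w_j.\tag{23}$$

Let $\omega=(\omega_1,\dots,\omega_M)\in\mathcal C^M$ and $x=(x_1,\dots,x_M)\in(\mathbb R^k)^M$. Abbreviate $\varphi_j=\varphi_{\omega_j}(x_j)$, and likewise $\psi_j,H_j,a_j$. Define

$$F_\omega(x,y)=\sum_{j=1}^M\Big[\varphi_j-(1-w_j(y))H_j+\eta\big(a_j\sin y_j+(1-a_j)\cos y_j\big)\Big].$$

Apart from $\sum_jw_jH_j$, this is a sum of functions of the disjoint blocks $(x_j,y_j)$. By (22), (23), and $\sum_jw_j=1$,

$$\|\nabla^2F_\omega\|\le C(1/\delta+\kappa+\kappa^2\delta)\le C\kappa.\tag{24}$$

**Lemma 4.** *Every point $(x,y)$ satisfies $\|\nabla F_\omega(x,y)\|<\eta/4$ for at most one $\omega\in\mathcal C^M$.*

*Proof.* The partial derivatives are

$$\nabla_{x_j}F_\omega=\nabla\varphi_j-(1-w_j)\nabla H_j+\eta(\sin y_j-\cos y_j)\nabla a_j,\tag{25}$$

$$\partial_{y_j}F_\omega=\eta\big(a_j\cos y_j-(1-a_j)\sin y_j\big)+\sum_lH_l\,\partial_{y_j}w_l.\tag{26}$$

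Choose $\eta$ so that the last term of (25) always has norm at most $1/8$. The last term of (26) has magnitude at most $C\kappa\delta=Cc_0$, where $C$ does not depend on $c_0$. Choose $c_0$ so that this is at most $\eta/4$. Now suppose that $\|\nabla F_\omega\|<\eta/4\le1/8$.

First, no $\psi_j$ lies in $[1/2,3/4]$. For such a block, $H_j$ vanishes nearby, and (21) and (25) give $\|\nabla_{x_j}F_\omega\|\ge8^{-1/2}-1/8>1/8$. So each block has either $\psi_j<1/2$ and $a_j=1$, or $\psi_j>3/4$ and $a_j=0$.

Second, (26) gives $|\cos y_j|\le1/2$ when $a_j=1$, and $|\sin y_j|\le1/2$ when $a_j=0$. In both cases $b(y_j)=a_j$.

Third, suppose that some $a_j=1$, and take the least such $j$. Then $o_j=1$ and $o_l=0$ for all $l\ne j$, so $1-w_j\le Me^{-\kappa}=1/M$. By (21), (22), and (25),

$$\|\nabla_{x_j}F_\omega\|\ge\frac12-\frac CM-\frac18>\frac18$$

for large $M$, which is a contradiction.

Therefore $\psi_{\omega_j}(x_j)>3/4$ for every $j$. By Lemma 3, this determines $\omega$. ∎

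**Lemma 5.** *There is a family of distributions $\pi_{(x,y)}$ on a finite action set, independent of $\omega$, with $\|\nabla\log\pi_{(x,y)}\|\le C_1\kappa$ for an absolute constant $C_1$. For each $\omega$, there is a function $R_\omega$ of the action alone, with values in $[-1,1]$, such that*

$$\mathbb E_{\pi_{(x,y)}}R_\omega=\frac\alpha{4M}F_\omega(x,y).$$

*Proof.* For $j\le M$ and $c\in\mathcal C$, put

$$Q_{j,c}=(1-w_j(y))\big(\varphi_c(x_j)-H_c(x_j)\big)+\eta\big(1-a_c(x_j)\big)(\cos y_j-\sin y_j).$$

Then $|Q_{j,c}|\le2$ and $\|\nabla Q_{j,c}\|\le C\kappa$. Both vanish unless $c$ is visible at $x_j$. Rearranging the definition of $F_\omega$ gives

$$F_\omega=\sum_j\big(\eta\sin y_j+Q_{j,\omega_j}\big)+\sum_jw_j\varphi_j.\tag{27}$$

The policy picks one of two modes with equal probability. The action records the mode and everything drawn in it.

*Mode 1.* Draw $j$ uniformly from $\{1,\dots,M\}$, and draw independent uniform signs $s_*$ and $(s_c)_{c\in\mathcal C}$. Then draw $X\in\{\pm1\}$ with mean

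$$\alpha\Big(s_*\eta\sin y_j+\sum_cs_cQ_{j,c}\Big).$$

By Lemma 3, this mean has magnitude at most $\alpha(1/2+8/\delta^2)\le1/2$, and its gradient has norm at most $C\kappa$. The reward is $X(s_*+s_{\omega_j})/2$. By orthogonality of the signs, its expectation in this mode is $\frac\alpha{2M}\sum_j(\eta\sin y_j+Q_{j,\omega_j})$.

*Mode 2.* Draw $j$ with probability $w_j(y)$, draw $i$ uniformly from $\{1,\dots,k\}$, and draw $t$ uniformly from $\{0,\pi/2\}$. Then draw $X\in\{\pm1\}$ with mean

$$\frac\alpha M\cos(\sqrt k\,x_{j,i}-t).$$

This mean has magnitude at most $1/2$, and its gradient has norm at most $\alpha\sqrt k/M\le\kappa$. The reward is $X\cos(\omega_{j,i}-t)$. By the cosine subtraction formula, its expectation in this mode is $\frac\alpha{2M}\sum_jw_j\varphi_j$.

Averaging the two modes and using (27) gives the stated expectation. The only factors of an action's probability that depend on $(x,y)$ are the conditional probability of $X$ and, in Mode 2, the weight $w_j$. The first is at least $1/4$ and has a gradient of norm at most $C\kappa$. The second is controlled by (23). This proves the score bound. ∎

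*Proof of Theorem 2.* Take one state and $\gamma=1/2$. Agent 1 has a single action. Agent 2 uses the policy of Lemma 5, parametrized by $\theta=(C_1\kappa/G')(x,y)$, so its score has norm at most $G'$. Set $R_1=R_\omega$ and $R_2=0$. Let both costs equal $1$ and both thresholds equal $0$. Then $g_i\equiv-2$, Slater's condition holds, and $J_1=-\alpha F_\omega/(2M)$.

By Lemma 4, each $\theta$ satisfies $\|\nabla J_1(\theta)\|<\epsilon_M$ for at most one $\omega$, where

$$\epsilon_M=\frac\alpha{2M}\cdot\frac{G'}{C_1\kappa}\cdot\frac\eta4=\frac{c_2G'}{M\log^3M}$$

and $c_2>0$ is absolute. Let $M$ be the largest integer with $\epsilon_M>2\epsilon$. Since $G'/\epsilon\ge1/c$, a small enough $c$ makes $M$ as large as required above. Then $\epsilon_M\le C\epsilon$ and

$$M=\Theta\Big(\frac{G'/\epsilon}{\log^3(G'/\epsilon)}\Big).$$

By (24),

$$\|\nabla^2J_1\|\le\frac\alpha{2M}\Big(\frac{G'}{C_1\kappa}\Big)^2C\kappa\le CG'\epsilon_M\le CG'\epsilon\le1$$

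for small $c$. All four assumptions therefore hold with the stated constants.

Let $\theta_1,\theta_2$ be the two agents' outputs. From (11),

$$\mathcal G\ge\tfrac12\|\nabla J_1(\theta_1)\|+\tfrac12\|\theta_1-\theta_2\|\ge\tfrac12\|\nabla J_1(\theta_2)\|.$$

Thus a given $\theta_2$ can be part of an $\epsilon$-FOSP for at most one $\omega$.

Draw $\omega$ uniformly from $\mathcal C^M$, and consider a protocol that transmits at most $\ell$ bits. The state, agent 1's action, and agent 2's reward and cost are all constant. So $\theta_2$ is a function of the transcript, the shared randomness, and agent 2's own randomness, including that used to draw its actions. These two sources of randomness are independent of $\omega$. Once they are fixed, $\theta_2$ takes at most $2^{\ell+1}$ values. The success probability is therefore at most $2^{\ell+1}/|\mathcal C|^M$.

If this probability is at least $1/2$, then

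$$\ell\ge M\log_2|\mathcal C|-2=\Omega(Mk\delta^4)=\Omega(M^3\kappa^2)=\Omega\Big(\frac{(G'/\epsilon)^3}{\log^7(G'/\epsilon)}\Big).\qquad∎$$
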